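# Forgetting-Factor Regrets With Feedback at the Decision: Lower Bounds and a Tracking–Regret Tradeoff for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how small the forgetting-factor regret can be when an algorithm observes only the value and gradient of each loss at its own decision. The losses are smooth and strongly convex in dimension $d$, have condition number $\kappa$, and change by at most a known $\epsilon$ per round in the supremum norm. The lower bounds assume that the feasible set contains a sufficiently large ball. For $\log\kappa\le d\le\kappa^{1/3}/\log\kappa$ and forgetting factor $1-1/H$, the minimax asymptotic regret is $\epsilon(\sqrt{\kappa H}+\kappa^{1/3}H)$ up to absolute constants. Behind this formula is a tradeoff: for $d\ge\log\kappa$, the worst-case tracking error of any algorithm, multiplied by its worst-case dynamic regret per round, is at least of order $\kappa\epsilon^2$. The minimax tracking error is of order $\sqrt\kappa\,\epsilon$ in every dimension, including $d=1$. These statements concern sample paths. For fixed $d$, randomization lowers the expected error at each large time to $O(\epsilon\kappa^{1/3}\log^{2/3}\kappa)$. The upper bounds restrict observations, not computation.**

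***Index Terms*—Forgetting-factor regret, level method, minimax lower bound, online convex optimization.**

## I. Introduction

In online convex optimization (OCO), an algorithm selects $x_t\in X$ and then receives information about a convex loss $f_t$. Write $f_t^*=\min_Xf_t$ and $\mathrm{err}_t=f_t(x_t)-f_t^*$. The dynamic regret $\mathrm{regret}_T^D=\sum_{t\le T}\mathrm{err}_t$ controls the average error, but it permits large errors at individual times. For this reason, Liu, Zhao, and Yin [1] introduced

$$\mathrm{regret}_T^F=\sum_{t=1}^T\rho^{T-t}\,\mathrm{err}_t. \tag{1}$$

We call $H=1/(1-\rho)$ the memory length.

Let the losses be $\sigma$-strongly convex and $L$-smooth, with $\kappa=L/\sigma$, and let them change by at most $\epsilon$ per round. The asymptotic bound for gradient descent in [1, Th. 1] requires $H>4\kappa$ and is no smaller than $8\kappa H\epsilon$. The same paper asks for more precise bounds and for worst-case bounds in terms of the basic constants of the problem.

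Related work has treated the average and the pointwise error separately. Minimax dynamic regret is studied in [2] for noisy feedback and in [3] for exact gradients under a path-length budget. The function-variation bound of [4] uses several gradients per round. For pointwise error, [5] proves a $\sqrt\kappa$ lower bound in infinite dimension under minimizer drift. For smooth convex losses, [6] obtains error $O(\epsilon^{2/3})$ by acceleration and gives a lower bound for the proximal gradient method only. None of these works determines the minimax dependence on $\rho$, or whether one algorithm can be optimal for both kinds of error.

*Example:* The following heuristic explains the conflict. On an interval of length $r$ with $\sigma r^2\approx k\epsilon$, the minimizer can cross the interval in $k$ rounds. An algorithm that does not follow it loses about $k\epsilon$ per round. An algorithm that follows it takes steps of length $r/k$. If the curvature jumps from $\sigma$ to $L$ at an unseen point, one step overshoots and costs about $L(r/k)^2\approx\kappa\epsilon/k$. The product of the two costs is $\kappa\epsilon^2$, whatever $k$ is.

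Our contributions are listed below. They assume feedback at the decision only and a known $\epsilon$. The lower bounds also assume that $X$ contains a ball of radius $\kappa^{1/4}\sqrt{\epsilon/\sigma}$.

1) We prove the product bound for all algorithms, randomized or not, when $d\ge\log\kappa$. We also prove a $\sqrt\kappa\,\epsilon$ lower bound on the pathwise tracking error for every $d\ge1$.

2) We give a matching algorithm. For $\log\kappa\le d\le\kappa^{1/3}/\log\kappa$, this describes all regret curves $\rho\mapsto\mathrm{regret}^F$ that are optimal up to constants. In this range, the factor $\kappa$ in [1, Th. 1] can be replaced by $\kappa^{1/3}$, and by nothing of smaller order. For larger $d$, the deterministic minimax regret is determined within a factor $O(\log\kappa)$.

3) For fixed $d$ and $\rho$, we show that randomization gains a power of $\kappa$ if the regret is measured in expectation at each time.

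Several tools are borrowed. The algorithm combines the accelerated level scheme of Lan [7] with the Gaussian-weighted centroid of Bubeck *et al.* [8]. Smoothing by infimal convolution, and the resisting oracle in Theorem 1d), follow Guzmán and Nemirovski [9]. Independent perturbations on disjoint caps are classical in entropy estimates for convex sets [10].

Section II contains the results and proofs, Section III gives two examples, and Section IV concludes. The Appendix collects two auxiliary lemmas.

*Notation:* $\mathbb B$ is the closed Euclidean unit ball, $(a)_+=\max\{a,0\}$, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Minimax Analysis of the Forgetting-Factor Regret

We impose the following conditions.

A1) $X\subset\mathbb R^d$ is compact and convex.

A2) Each $f_t$ is differentiable, $\sigma$-strongly convex, and $L$-smooth on $X$, with $\kappa=L/\sigma\ge2$.

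A3) $\sup_{x\in X}|f_{t+1}(x)-f_t(x)|\le\epsilon$ for all $t$, where $\epsilon>0$.

The sequence $\{f_t\}$ is fixed in advance. An algorithm knows $X,\sigma,L,\epsilon$ and may be randomized. After choosing $x_t\in X$, it observes $f_t(x_t)$ and $\nabla f_t(x_t)$. No separate bound is placed on the movement of the minimizers.

*Definition 1:* For an algorithm and $\rho\in[0,1)$, set

$$R_\rho=\sup\mathbb E\Big[\limsup_{T\to\infty}\mathrm{regret}_T^F\Big],\qquad D=\sup\mathbb E\Big[\limsup_{T\to\infty}\tfrac1T\mathrm{regret}_T^D\Big],$$

where the suprema are over sequences satisfying A2) and A3). With $0^0=1$, the quantity $R_0$ is the *tracking error*.

Summing (1) gives

$$\sum_{T=1}^N\mathrm{regret}_T^F=H\,\mathrm{regret}_N^D-\rho H\,\mathrm{regret}_N^F. \tag{2}$$

If the limit superior of $\mathrm{regret}_N^F$ is finite, the last term is bounded. Dividing by $N$ shows that $R_\rho\ge HD$. Since also $\mathrm{regret}_T^F\ge\mathrm{err}_T$,

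$$R_\rho\ge\max\{R_0,HD\},\qquad R_0\ge D. \tag{3}$$

### A. Lower Bounds for Arbitrary Algorithms

*Theorem 1:* Assume A1)–A3), and let $X$ contain a ball of radius $\kappa^{1/4}\sqrt{\epsilon/\sigma}$. Put $\vartheta=\kappa^{-12/d}$. Every algorithm satisfies

a) $R_0\ge c\sqrt\kappa\,\epsilon$;

b) $D\ge c\,\vartheta\kappa^{1/3}\epsilon$;

c) $D\,R_0\ge c\,\vartheta^2\kappa\epsilon^2$.

Every deterministic algorithm also satisfies

d) $D\ge c\min\{d,\sqrt\kappa\}\,\epsilon$.

For $d\ge\log\kappa$, we have $\vartheta\ge e^{-12}$. The main obstacle to repeating the introductory example is A3), which lets a steep wall be built only slowly. We therefore build many walls at once, in directions that the algorithm is unlikely to visit, and then lead it toward them one at a time.

Center the ball at the origin. For now, let $d\ge2$, fix an integer $1\le k\le\sqrt\kappa/70$, and set

$$r^2=\frac{k\epsilon}{2\sigma},\quad m=\lceil\kappa\rceil,\quad J=17mk,\quad \omega=\frac{J^{-2/(d-1)}}{16},\quad w=\omega r.$$

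Then $Y=r\mathbb B\subset X$. Since $J\le\kappa^{3/2}$, we have $\omega^2\ge\vartheta/256$.

A maximal subset of the unit ball of $\mathbb R^{d-1}$ with pairwise distances exceeding $4\sqrt\omega$ has at least $(4\sqrt\omega)^{-(d-1)}=J$ points, by a volume comparison. Lifting them to a hemisphere gives unit vectors $v_1,\dots,v_J\in\mathbb R^d$ with the same separation. The caps

$$C_j=\{u\in Y:\langle v_j,u\rangle\ge r-2w\}$$

are disjoint, because $u\in C_j$ implies $\|u/r-v_j\|^2\le4\omega$.

Time is divided into independent *episodes*. In each one, draw distinct indices $j_1,\dots,j_m$ uniformly, and draw $a_1,\dots,a_m$ independently and uniformly from $[r-w,r]$. Define the walls

$$W_i(u)=\frac L2\big(\langle v_{j_i},u\rangle-a_i\big)_+^2,\qquad W=\sum_{i=1}^mW_i.$$

Their supports in $Y$ are disjoint, so $0\le W\le Lr^2/2\le mk\epsilon$ on $Y$. An episode has $5mk$ rounds in three phases.

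1) For $l=1,\dots,mk$, use $g_t(u)=\sigma\|u\|^2+\frac l{mk}W(u)$.

2) Run *attacks* $i=1,\dots,m$. In round $l=1,\dots,3k$ of attack $i$, use
$$g_t(u)=\sigma\|u\|^2+W(u)-2\sigma r\alpha_l\langle v_{j_i},u\rangle,\qquad\alpha_l=\frac{\min\{l,k,3k-l\}}k.$$

3) For $l=1,\dots,mk$, use $g_t(u)=\sigma\|u\|^2+(1-\frac l{mk})W(u)$.

Consecutive functions differ by at most $\epsilon$ on $Y$. The loss is the envelope

$$f_t(x)=\mathcal Eg_t(x)=\min_{u\in Y}\Big\{g_t(u)+\frac L2\|x-u\|^2\Big\}. \tag{4}$$

Write $p_{g_t}(x)$ for the minimizer in (4). By Lemma A1, every realization satisfies A2) and A3), even on all of $\mathbb R^d$.

*Lemma 1:* Call an attack *costly* if one of the following holds:

- (O) one of its rounds has $\mathrm{err}_t\ge\omega^2\kappa\epsilon/(10^4k)$;
- (G) at least $k$ of its rounds have $\mathrm{err}_t\ge\omega^2k\epsilon/32$.

Conditionally on the earlier episodes, each attack is costly with probability at least $1/4$.

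*Proof:* Fix attack $i$, and write $v=v_{j_i}$ and $a=a_i$. Condition also on the random seed of the algorithm and on $(j_l,a_l)$ for $l\ne i$.

Let $\tilde g_t$ be $g_t$ with $W_i$ deleted from the current episode. Run the algorithm on $\tilde f_t=\mathcal E\tilde g_t$, obtaining decisions $\tilde x_t$, and put

$$u_t=p_{\tilde g_t}(\tilde x_t),\qquad\xi_t=\langle v,u_t\rangle.$$

By Lemma A1c), $x_t=\tilde x_t$ up to and including the first round of the episode in which $\xi_t>a$.

Before attack $i$, the points $u_t$ depend on neither $j_i$ nor $a$. There are at most $4mk$ of them in this episode, and $j_i$ is uniform over at least $16mk$ indices. Hence, with probability at least $3/4$, none lies in $C_{j_i}$.

During the attack, the $3k$ numbers $\xi_t$ depend on $j_i$ but not on $a$. Let $\bar\xi$ be their maximum, and let $\eta=w/(24k)$. Each of the events

$$\{|a-\xi_t|<\eta\text{ in some round of the attack}\},\qquad\{\bar\xi\le a<\bar\xi+w/4\}$$

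has probability at most $1/4$. With probability at least $1/4$, therefore, the cap is not visited beforehand and neither event occurs. Assume this from now on.

All walls vanish on the segment $[0,av]$. Also, in round $l$ of the attack,

$$\tilde g_t(u)\ge\sigma\|u-\alpha_lrv\|^2-\sigma\alpha_l^2r^2. \tag{5}$$

Suppose first that $\bar\xi\le a$. Then $\bar\xi\le a-w/4$, and the two runs agree throughout the attack. In each of the $k+1$ rounds with $\alpha_l=1$, (5) and $f_t^*\le g_t(av)$ give

$$\mathrm{err}_t\ge\sigma(r-\xi_t)^2-\sigma(r-a)^2\ge\frac{\sigma w^2}{16}=\frac{\omega^2k\epsilon}{32}.$$

This is (G).

Otherwise, consider the first round with $\xi_t>a$. Then $\xi_t\ge a+\eta$ and $x_t=\tilde x_t$. The objective defining $\tilde f_t(x_t)$ is $L$-strongly convex with minimizer $u_t$. Thus, by (5),

$$f_t(x_t)\ge\tilde f_t(x_t)+\min_{u\in\mathbb R^d}\Big\{\frac L2\|u-u_t\|^2+W_i(u)\Big\}\ge-\sigma\alpha_l^2r^2+\frac{L\eta^2}4.$$

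Evaluating $g_t$ at $\min\{\alpha_lr,a\}v$ gives $f_t^*\le-\sigma\alpha_l^2r^2+\sigma w^2$. Since $\kappa\ge4900k^2$,

$$\mathrm{err}_t\ge Lw^2\Big(\frac1{2304k^2}-\frac1\kappa\Big)\ge\frac{Lw^2}{4608k^2}=\frac{\omega^2\kappa\epsilon}{9216k}.$$

This implies (O). ∎

*Proof of Theorem 1:* We begin with a bound for all $d$ and $\kappa$. Let $r^2=\epsilon/(2\sigma)$ and $Y=r\mathbb B$, fix a unit vector $v$, and use (4) with $g_t(u)=\sigma\|u-s_trv/2\|^2$. Here the $s_t$ are independent uniform signs. Then A3) holds, and

$$\mathrm{err}_t\ge\frac\sigma2\|x_t-s_trv/2\|^2.$$

The right side has conditional mean at least $\epsilon/16$. The strong law for bounded martingale differences gives $R_0\ge D\ge\epsilon/16$. This proves the theorem for $\kappa<70^3$, and proves b)–d) for $d=1$. Assume henceforth that $\kappa\ge70^3$.

*Parts b) and c).* Let $d\ge2$ and use the episodes above. Write

$$\underline E=\liminf_T\tfrac1T\mathrm{regret}_T^D,\qquad\widehat E=\limsup_t\mathrm{err}_t.$$

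By Lemma 1 and the same strong law, the lower asymptotic fraction of costly attacks is almost surely at least $1/4$. There is one attack per $5k$ rounds on average, so

$$\underline E\ge\frac{\omega^2\epsilon}{20k}\min\Big\{\frac\kappa{10^4k},\frac{k^2}{32}\Big\}. \tag{6}$$

Moreover, if $\widehat E<\omega^2\kappa\epsilon/(10^4k)$, then all sufficiently late costly attacks satisfy (G), and $\underline E\ge\omega^2k\epsilon/640$.

By Fubini's theorem, $\mathbb E\underline E\le D$ and $\mathbb E\widehat E\le R_0$. Hence there is an absolute $c_0>0$ such that, with $B=c_0\vartheta\epsilon$,

$$D\ge B\min\Big\{k,\frac\kappa{k^2}\Big\},\qquad\frac{kR_0}\kappa+\frac Dk\ge B \tag{7}$$

for every integer $1\le k\le\sqrt\kappa/70$. Taking $k=\lfloor\kappa^{1/3}/70\rfloor$ proves b).

For c), we may assume $D<\infty$. Since $D\ge B$, the integer $k=\lceil2D/B\rceil$ is at most $3D/B$. If $k\le\sqrt\kappa/70$, then (7) gives

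$$R_0\ge\frac{B\kappa}{2k}\ge\frac{B^2\kappa}{6D}.$$

Otherwise, $R_0\ge D\ge B\sqrt\kappa/210$. Both cases yield c).

*Part a).* Let $d\ge1$ and $k=\lfloor\sqrt\kappa/70\rfloor$. Modify the episodes to have one fixed direction, one wall, one attack, and $\omega=1/16$. Phases 1) and 3) still last $\lceil\kappa\rceil k$ rounds.

Condition on the seed and the earlier episodes, and consider the run with the wall deleted. Suppose some $u_t$ enters the cap in phase 1). The two runs agree up to the first such round. In that round $f_t^*=0$, so

$$\mathrm{err}_t\ge\sigma(7r/8)^2\ge k\epsilon/4.$$

If no $u_t$ enters the cap in phase 1), the proof of Lemma 1 shows that the attack is costly with probability at least $1/2$.

Thus, with conditional probability at least $1/2$, each episode contains an error of at least $c\epsilon\min\{k,\kappa/k\}\ge c\sqrt\kappa\,\epsilon$. Almost surely this happens infinitely often, which proves a).

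*Part d).* Let $k=\lfloor\min\{d,\sqrt\kappa/70\}\rfloor$. We may assume $k\ge2$. Set

$$r^2=\frac{k\epsilon}{2\sigma},\quad b=\frac r{\sqrt k},\quad\zeta=\frac b{32k},\quad G=\frac{k\epsilon}{2b},\quad Y=[-b,b]^k\times\{0\}.$$

Then $Y\subset X$, and $G/L\le\zeta$ because $32k^2\le\kappa$.

Episodes now have $k$ rounds. In round $j$, let $\pi(j)\le k$ be a coordinate not yet used in the episode at which the decision $x$ has largest absolute value. Let $s_j\in\{\pm1\}$ be its sign. Define

$$h_j(u)=\max_{l\le j}\{s_lu_{\pi(l)}-l\zeta\},\qquad\alpha_j=\min\{j,k-j\}/k.$$

The loss in round $j$ is (4) with $g=\sigma\|u\|^2+\alpha_jGh_k$. Since $|h_k|\le2b$ on $Y$, A3) holds.

We check that the feedback does not depend on later choices. Let $\tilde u$ be the minimizer in (4) with $h_j$ in place of $h_k$. Let $\hat x_i$ be the projection of $Lx_i/(L+2\sigma)$ onto $[-b,b]$. Then $\tilde u_i=\hat x_i$ for the unused coordinates $i\le k$. Also $|\tilde u_{\pi(j)}-\hat x_{\pi(j)}|\le G/L\le\zeta$, since $\alpha_jGh_j$ is $G$-Lipschitz. Consequently,

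$$h_k(\tilde u)=h_j(\tilde u)\ge-(j+1)\zeta,$$

and Lemma A1c) applies. Against a deterministic algorithm, the procedure therefore defines a fixed loss sequence.

Let $p\in Y$ have coordinates $p_{\pi(l)}=-s_lb/16$. Then $h_k(p)=-b/16-\zeta$ and $\|p\|=r/16$. Whenever $\alpha_j\ge1/4$,

$$\mathrm{err}_t\ge\frac G4\Big(\frac b{16}-k\zeta\Big)-\frac{\sigma r^2}{256}=\frac{k\epsilon}{512}.$$

At least a quarter of the rounds have $\alpha_j\ge1/4$, and d) follows. ∎

*Remark 1:* Parts a)–c) remain valid if the algorithm sees $f_t$ on a sufficiently small ball around $x_t$. Indeed, $p_g$ is nonexpansive, and in the proof of Lemma 1 we have $\xi_t\le a-\eta$ before the first crossing. Thus $f_t=\tilde f_t$ within distance $\eta$ of $x_t$ in those rounds. Higher derivatives and sufficiently short finite differences do not help. A free line search, as in [1, Algorithm 4], is not covered.

### B. Forgetting-Factor Regret of a Level Algorithm

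The algorithm keeps an anchor $y$, an upper bound $U$ on its loss, and a localization set $K$. It moves from the anchor toward a weighted centroid of $K$ in short steps.

Its parameters are integers $k\ge2$ and $q\ge1$, and it is deterministic when $q=1$. Put

$$\tau=1/k,\quad n=24k,\quad\Lambda=d\log(16\kappa),\quad\ell_t(u)=f_t(x_t)+\langle\nabla f_t(x_t),u-x_t\rangle.$$

---

**Algorithm 1: Online Level Algorithm With Short Steps.**

**Initialization:** Choose $y\in X$. After the first observation, set $\Delta=\max\{16n\epsilon,\|\nabla f_1(y)\|\operatorname{diam}X\}$.

**For** each block of $n$ rounds, starting at time $t_0$:

1) Play $y_0=y$. Set $r^2=2\Delta/\sigma$, $\lambda=f_{t_0}(y_0)-\Delta/2$, $U=f_{t_0}(y_0)$, and
$$K=K_0=\{u\in X:\|u-y_0\|\le r,\ \langle\nabla f_{t_0}(y_0),u-y_0\rangle\le0\}.$$
Let $\nu$ have density $\exp(-\Lambda\|u-y_0\|^2/r^2)$ on the affine hull of $K_0$. At the end of every round, including this one, add $\epsilon$ to $U$.

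2) Perform *trials*, one per round. Let $z$ be the $\nu$-centroid of $K$, and play $x_t=(1-\tau)y+\tau z$.
   - If $f_t(x_t)\le U-\tau\Delta/8$, *accept*: set $y=x_t$ and $U=f_t(x_t)$.
   - Otherwise, *reject*: replace $K$ by $K\cap\{\ell_t\le\lambda\}$.

   At the end of a trial round, *stop* if $U<\lambda+\Delta/4$ or $\nu(K)<e^{-2\Lambda}\nu(K_0)$.

   Before the first trial, and after each nonstopping rejection, *pause* by playing $y$ for an independent uniform number of rounds in $\{0,\dots,q-1\}$.

3) After stopping, play $y$ until the block ends. Then replace $\Delta$ by $\max\{7\Delta/8,16n\epsilon\}$.

**end;**

---

*Theorem 2:* Assume A1)–A3). Let $q=1$ and $k\ge\max\{2,\min\{\Lambda,\sqrt\kappa\}\}$. Simultaneously for all $\rho\in[0,1)$, Algorithm 1 satisfies

$$R_\rho\le C\epsilon\Big[H\Big(k+\frac\kappa{k^2}\Big)+\frac\kappa k\Big]. \tag{8}$$

A block may contain many rejections, each of which may overshoot. The next lemma shows that their combined cost has the order of a single overshoot.

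*Lemma 2:* Let $k,q$ be as in Theorem 2, or let $k\ge\Lambda$ and $q=\lceil k/\Lambda\rceil$. Suppose a block starts with $f_{t_0}(y_0)-f_{t_0}^*\le\Delta$. Then the trials stop within the block, the final anchor satisfies $f_{t_0+n}(y)-f_{t_0+n}^*\le7\Delta/8$, and

$$\sum_{t=t_0}^{t_0+n-1}(\mathrm{err}_t-4\Delta)_+\le\frac{51\kappa\Delta}{k^2}. \tag{9}$$

*Proof:* Write $f=f_{t_0}$ and $f^*=f_{t_0}^*$. For $t>t_0$, let $U_t$ be the value of $U$ at the start of round $t$. By A3) and $n\epsilon\le\Delta/16$, the current anchor satisfies

$$f_t(y)\le U_t\le f(y_0)+(t-t_0)\epsilon,\qquad U_t-f_t^*\le9\Delta/8. \tag{10}$$

At every trial, $U_t\ge\lambda+\Delta/4$, and convexity gives

$$f_t(x_t)=\ell_t(x_t)\le(1-\tau)U_t+\tau\ell_t(z). \tag{11}$$

*Step 1: The trials stop.* At a rejection, (11) implies $\ell_t(z)>U_t-\Delta/8>\lambda$. By Lemma A2, $\nu(K)$ is multiplied by at most $1-1/e$. There are therefore at most $5\Lambda$ nonstopping rejections.

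Let $z'$ be the centroid following such a rejection. Lemma A2, with $\varsigma^2=r^2/(2\Lambda)$, also gives

$$\sum_{\text{nonstopping rejections}}\|z'-z\|^2\le2r^2. \tag{12}$$

If the next trial occurs at time $t'$, then $x_{t'}-x_t=\tau(z'-z)$ and $\ell_t(x_{t'})\le(1-\tau)U_t+\tau\lambda$. Smoothness and A3) yield

$$f_{t'}(x_{t'})\le U_{t'}-\frac{\tau\Delta}4+\frac{L\tau^2}2\|z'-z\|^2. \tag{13}$$

That trial can be rejected only if $\|z'-z\|^2>\Delta/(4L\tau)$. By (12), at most $16\kappa/k$ rejections directly follow another rejection in the sequence of trials.

Each acceptance lowers $U$ by at least $\tau\Delta/8$, and the total increase of $U$ is at most $\Delta/16$. Hence there are at most $5k/2$ nonstopping acceptances.

If $k\ge\Lambda$, there are at most $15k/2$ nonstopping trials and at most $6k$ rounds of pauses. If $k\ge\sqrt\kappa$ and $q=1$, there are at most $1+5k/2+16k$ nonstopping rejections, and thus at most $22k$ nonstopping trials. In both cases, the trials stop within $n=24k$ rounds.

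*Step 2: The anchor improves.* If the trials stop because $U<f(y_0)-\Delta/4$, the final anchor has error at most $3\Delta/4+2n\epsilon\le7\Delta/8$ at time $t_0+n$. By (10), the same conclusion holds if $f(y_0)-f^*\le3\Delta/4$.

It remains to exclude a stop due to small measure when $f(y_0)-f^*>3\Delta/4$. The minimizer $u^*$ of $f$ belongs to $K_0$ by strong convexity. Smoothness gives $f\le f^*+(1+\kappa)\Delta$ on $K_0$. Hence $f\le f^*+\Delta/8$ on

$$Q=u^*+\frac1{16\kappa}(K_0-u^*)\subset K_0.$$

On $Q$, therefore,

$$\ell_t\le f_t\le f^*+3\Delta/16<\lambda,$$

so no point of $Q$ is ever removed. The density of $\nu$ lies in $[e^{-\Lambda},1]$ on $K_0$. Thus

$$\nu(K)\ge\nu(Q)\ge(16\kappa)^{-d}e^{-\Lambda}\nu(K_0)=e^{-2\Lambda}\nu(K_0),$$

as required.

*Step 3: Overshoots.* By (10), only rejected trials can contribute to (9).

At the first trial, the definition of $K_0$ gives $f_t(x_t)\le U_t+L\tau^2r^2/2$. By (12) and (13), the trials that follow rejections contribute at most $L\tau^2r^2$ in total.

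Now consider a rejected trial that follows an acceptance, and put $o=f_t(x_t)-U_t$. We may assume $o>0$, in which case (11) gives $\ell_t(z)\ge U_t+o/\tau$. If $y^-$ is the previous anchor, then

$$x_t=(1-\beta)y^-+\beta z,\qquad\beta=\tau(2-\tau).$$

Let $z'$ be the next centroid if this trial does not stop, and let $z'=y$ if it does. In both cases, $\ell_t(z')\le U_t$. The point $x_t+\beta(z'-z)=(1-\beta)y^-+\beta z'$ is feasible, so smoothness gives

$$f_t^*\le U_t+o-(2-\tau)o+2L\tau^2\|z'-z\|^2.$$

Since $\tau\le1/2$, we obtain

$$\mathrm{err}_t\le3(U_t-f_t^*)+4L\tau^2\|z'-z\|^2\le4\Delta+4L\tau^2\|z'-z\|^2.$$

The nonstopping trials of this type contribute at most $8L\tau^2r^2$ by (12). The stopping trial contributes at most $16L\tau^2r^2$, since $y,z\in K_0$. The total is at most $25.5L\tau^2r^2=51\kappa\Delta/k^2$. ∎

*Proof of Theorem 2:* By induction, Lemma 2 applies to every block. After finitely many blocks, $\Delta=384k\epsilon$. For $0<\rho<1$, the inequality $\rho^{-n}\ge1+n/H$ gives $(1-\rho^n)^{-1}\le1+H/n$, which also holds at $\rho=0$. Summing (9) with the weights in (1), we obtain

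$$\limsup_T\mathrm{regret}_T^F\le4H\Delta+\frac{51\kappa\Delta}{k^2}\Big(2+\frac Hn\Big).$$

This is (8). ∎

*Remark 2:* If the observation could be taken away from the decision, one could always play the anchor and use the trial points only as queries. Then (10) would give a tracking error of at most $C\epsilon\min\{\Lambda,\sqrt\kappa\}$. For fixed $d$, observing only at the decision therefore raises the error from $O(\epsilon\log\kappa)$ to order $\epsilon\sqrt\kappa$.

### C. Minimax Regret and the Optimal Tradeoff

*Corollary 1:* Under the assumptions of Theorem 1, let $\log\kappa\le d\le\kappa^{1/3}/\log\kappa$.

a) For every algorithm, there is $k\in[\kappa^{1/3},\sqrt\kappa]$ such that $R_\rho\ge c\epsilon(Hk+\kappa/k)$ for all $\rho$.

b) For every such $k$, there is a deterministic algorithm with $R_\rho\le C\epsilon(Hk+\kappa/k)$ for all $\rho$.

In particular,

$$c\epsilon\big(\sqrt{\kappa H}+\kappa^{1/3}H\big)\le\inf_{\text{algorithms}}R_\rho\le C\epsilon\big(\sqrt{\kappa H}+\kappa^{1/3}H\big). \tag{14}$$

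*Proof:* For a), let $k$ be the point of $[\kappa^{1/3},\sqrt\kappa]$ nearest to $D/\epsilon$. Theorem 1b) gives $D\ge ck\epsilon$. We also have $R_0\ge c\kappa\epsilon/k$, by Theorem 1c) if $D\le\sqrt\kappa\,\epsilon$ and by $R_0\ge D$ otherwise. Now apply (3).

For b), note that $\Lambda\le5\kappa^{1/3}$ and apply Theorem 2 with parameter $5\lceil k\rceil$. Minimizing over $k$ gives (14). ∎

*Corollary 2:* Under the assumptions of Theorem 1, $\inf R_0$ is of order $\sqrt\kappa\,\epsilon$ for every $d\ge1$. For every $d\ge\log\kappa$, the infimum of $R_\rho$ over deterministic algorithms lies between $c\epsilon\Psi(d)$ and $C\epsilon\Psi(d\log\kappa)$, where

$$\Psi(s)=\sqrt{\kappa H}+H\min\{\kappa^{1/3}+s,\sqrt\kappa\}.$$

*Proof:* By (3), $R_\rho\ge\sqrt{HDR_0}$ and $R_\rho\ge HD$, so Theorem 1 gives the lower bounds. For the upper bounds, use Theorem 2 with

$$k=\Big\lceil\max\big\{2,\sqrt{\kappa/H},\kappa^{1/3},\min\{\Lambda,\sqrt\kappa\}\big\}\Big\rceil.\qquad∎$$

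### D. Expected Regret of the Randomized Algorithm

Definition 1 takes the limit before the expectation. For randomized methods, [1, Th. 2] takes them in the opposite order. Accordingly, define

$$\bar R_\rho=\sup\limsup_{T\to\infty}\mathbb E[\mathrm{regret}_T^F].$$

For deterministic algorithms, $\bar R_\rho=R_\rho$.

*Theorem 3:* Assume A1)–A3). With $k=\lceil\max\{\Lambda,(\kappa\Lambda^2)^{1/3}\}\rceil$ and $q=\lceil k/\Lambda\rceil$, Algorithm 1 satisfies

$$\bar R_\rho\le CH\epsilon\big(\Lambda+\kappa^{1/3}\Lambda^{2/3}\big)\quad\text{for all }\rho\in[0,1).$$

Under the ball assumption of Theorem 1, every algorithm satisfies $\bar R_\rho\ge c\,\vartheta H\kappa^{1/3}\epsilon$.

Random pauses cannot prevent overshoots, but they make an overshoot unlikely at any prescribed time. For fixed $d$ and $\rho$, the upper bound is smaller by a power of $\kappa$ than the deterministic lower bound in Theorem 1a).

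*Proof:* Fix a time $T$ in a block with $\Delta=384k\epsilon$. The set

$$S=\{u\in X:f_T(u)\le f_T^*+4\Delta\}$$

is convex and nonrandom. Divide the trials of the block into *runs*, each starting after a pause (possibly of length zero) and ending at a rejection or a stop. There are at most $5\Lambda+1\le6\Lambda$ runs.

Condition on the history just before a pause is drawn. The possible trial points of the next run are then

$$p_j=z+(1-\tau)^j(y-z),\qquad j\ge1,$$

and the anchor at the $j$th trial is $p_{j-1}$. If this trial occurs at time $T$ and $\mathrm{err}_T>4\Delta$, then $p_j\notin S$, while $p_{j-1}\in S$ by (10).

The points $p_j$ are ordered along a segment, so at most one $j$ has this property. At most one pause length places that trial at time $T$. A union bound over the runs gives

$$\mathbb P(\mathrm{err}_T>4\Delta)\le6\Lambda/q\le6\Lambda^2/k.$$

By (9),

$$\mathbb E\,\mathrm{err}_T\le4\Delta+\frac{306\kappa\Lambda^2\Delta}{k^3}\le310\Delta.$$

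This proves the upper bound.

The proof of Theorem 1b) gave a random loss sequence with uniformly bounded errors and $\underline E\ge c\vartheta\kappa^{1/3}\epsilon$ almost surely. Fatou's lemma and its reverse form give a fixed realization for which

$$\limsup_T\tfrac1T\mathbb E[\mathrm{regret}_T^D]\ge c\vartheta\kappa^{1/3}\epsilon,$$

after halving $c$ if necessary. Taking expectations in (2) proves the lower bound. ∎

## III. Illustrative Examples

*Example 1:* Under the assumptions of Corollary 1, Table I lists three points of the optimal tradeoff. Every algorithm whose dynamic regret has optimal order has tracking error at least $c\kappa^{2/3}\epsilon$. Every algorithm whose tracking error has optimal order has $D\ge c\sqrt\kappa\,\epsilon$. Thus, as $\kappa\to\infty$, no algorithm is optimal within a constant for all forgetting factors. In the range $H>4\kappa$ of [1, Th. 1], (14) has order $\kappa^{1/3}H\epsilon$.

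**TABLE I. Orders Along the Optimal Tradeoff**

| Optimal for | $k$ | $D/\epsilon$ | $R_0/\epsilon$ |
|---|---|---|---|
| $H=1$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| a given $H\le\kappa^{1/3}$ | $\sqrt{\kappa/H}$ | $\sqrt{\kappa/H}$ | $\sqrt{\kappa H}$ |
| all $H\ge\kappa^{1/3}$ | $\kappa^{1/3}$ | $\kappa^{1/3}$ | $\kappa^{2/3}$ |

*Example 2:* Let $X=M\mathbb B$, and let the losses be convex and $L$-smooth, but not necessarily strongly convex. Assume A3) and $\Gamma=LM^2/\epsilon\ge3$.

Choose $\sigma=\Gamma^{1/3}\epsilon/M^2$. Then $\kappa=\Gamma^{2/3}$, and the ball in Theorem 1 has radius exactly $M$. Hence $R_0\ge c\Gamma^{1/3}\epsilon$. Conversely, apply Theorem 2 to $f_t+\frac\sigma2\|\cdot\|^2$ with $k=\lceil\sqrt{\kappa+1}\rceil$. This gives tracking error at most $C\Gamma^{1/3}\epsilon+\sigma M^2/2$.

With feedback at the decision, the minimax tracking error is therefore of order $(LM^2\epsilon^2)^{1/3}$ for every $d\ge1$. This is the order obtained in [6], where gradients are evaluated at auxiliary points.

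## IV. Concluding Remarks

Under A1)–A3), feedback at the decision, and the ball assumption, we have determined the minimax forgetting-factor regret and the tradeoff among forgetting factors up to constants for $\log\kappa\le d\le\kappa^{1/3}/\log\kappa$. The minimax tracking error is determined in every dimension.

Our bounds do not match for long memory when $d$ is much smaller than $\log\kappa$. In intermediate dimensions, the deterministic bounds differ by a factor of up to $\log\kappa$. Algorithm 1 also needs $\epsilon$ and computes weighted centroids and measures exactly. Efficient versions, and versions that adapt to an unknown $\epsilon$, are not treated here.

## Appendix

*Lemma A1:* Let $Y$ be compact and convex, let $L\ge2\sigma$, and let $g,g'$ be continuous and $2\sigma$-strongly convex on $Y$. With the notation of (4):

a) $\mathcal Eg$ is $L$-smooth and $\sigma$-strongly convex on $\mathbb R^d$, with the same minimizer and minimum as $g$. Moreover, $\nabla\mathcal Eg(x)=L(x-p_g(x))$, and $p_g$ is nonexpansive.

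b) $\sup_{\mathbb R^d}|\mathcal Eg-\mathcal Eg'|\le\sup_Y|g-g'|$.

c) If $g'\ge g$ and $g'(p_g(x))=g(p_g(x))$, then $\mathcal Eg$ and $\mathcal Eg'$ have the same value and gradient at $x$.

*Proof:* Part a) consists of standard properties of the Moreau envelope [11]. For strong convexity, extend $g$ by $+\infty$ outside $Y$. The conjugate of $\mathcal Eg$ is $g^*+\|\cdot\|^2/(2L)$, which is smooth with constant $1/(2\sigma)+1/L\le1/\sigma$. Part b) follows from (4). In c), $p_g(x)$ minimizes both objectives in (4). ∎

*Lemma A2:* Let $\nu$ have density $\exp(-\|u-y_0\|^2/(2\varsigma^2))$ on an affine subspace. Let $K'\subset K$ be compact convex sets of positive measure, with $\nu$-centroids $z'$ and $z$. Every closed half-space containing $z$ contains at least the fraction $1/e$ of $\nu(K)$, and

$$\|z'-z\|^2\le2\varsigma^2\log\frac{\nu(K)}{\nu(K')}.$$

*Proof:* The first statement is Grünbaum's inequality for log-concave measures [12, Lemma 5.12].

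By the Brascamp–Lieb inequality [13], a Gaussian with covariance $\varsigma^2I$ conditioned on a convex set has covariance at most $\varsigma^2I$. Exponential tilting preserves this class. Thus the logarithm of $\mathbb E_Ke^{\langle a,u-z\rangle}$ has Hessian at most $\varsigma^2I$ in $a$, and it vanishes together with its gradient at $a=0$. Jensen's inequality gives

$$e^{\langle a,z'-z\rangle}\le\mathbb E_{K'}e^{\langle a,u-z\rangle}\le\frac{\nu(K)}{\nu(K')}e^{\varsigma^2\|a\|^2/2}.$$

Take $a=(z'-z)/\varsigma^2$. ∎
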